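# A Short Proof That Continuous-Time Symmetric Hopfield Nets Simulate Convergent Binary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Šíma proved that a convergent fully parallel computation of $n$ binary neurons with asymmetric integer weights can be simulated by a symmetric continuous-time Hopfield net of $18n+7$ saturated-linear units. A short, self-contained proof of this theorem is presented. The new net has $10n$ units and, like the original, uses self-connections. It simulates $t^\star$ steps in time $\Theta(t^\star/\varepsilon)$ for every $\varepsilon>0$ with $2^{1/\varepsilon}\ge 1000(nw_{\max}+1)$, where $w_{\max}$ is the maximum weight of the simulated network. This condition is weaker than the original one. The net is driven by a clock that changes one unit at a time, and a single convexity estimate verifies all of these changes.

**Keywords**

Hopfield net, continuous time, symmetric weights, analog computation, local search

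## 1 Introduction

A continuous-time Hopfield net with symmetric weights has a Lyapunov function and therefore cannot oscillate forever (Cohen and Grossberg, 1983; Hopfield, 1984). It can still carry out long computations. Šíma (2000, Theorem 1) showed that a fully parallel computation of $n$ binary neurons with maximum weight $w_{\max}$, converging in $t^\star$ steps, can be simulated by such a net with $18n+7$ units in time $\Theta(t^\star/\varepsilon)$, whenever

$$0<\varepsilon<0.0025\qquad\text{and}\qquad w_{\max}2^{3n}\le\varepsilon 2^{1/\varepsilon}. \tag{1.1}$$

The journal version (Šíma and Orponen, 2003) states the same size and time bounds with $2^{12n}$ in place of $2^{3n}$. Together with the results of Orponen (1996) on discrete networks, the theorem implies that polynomial-size families of these nets simulate polynomially space-bounded Turing machines.

Šíma's proof builds a binary counter whose pulses drive a five-layer simulating network. Its verification takes about a hundred numbered formulas. The equations of unsaturated units are solved explicitly, and separate arguments treat the transfer of activity, simultaneous resets, and the order in which gates lock and unlock. A final induction supplies the error bounds assumed along the way.

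In the present paper the theorem is proved, with $10n$ units and under a condition implied by (1.1), from three short lemmas. Three choices make this possible.

1. The clock is never reset. It follows a path on the hypercube along which the unit due to flip has field exactly zero, while all other units are stable with a margin. Every transition is thus of the same kind.
2. Convexity and a speed limit show that the continuous dynamics follows this path. Only the equation of a saturated unit is ever solved, and the argument tolerates arbitrary behavior of the rest of the net.
3. The simulated state circulates through three identical registers. Only one of them is operated on at a time, so no locking order has to be checked.

Several ingredients come from earlier work. The division into a clock and a simulator is that of Orponen (1996), who used the exponential transients of Goles and Martínez (1989), and of Šíma, Orponen and Antti-Poika (2000). Starting a transition by a very small excitation with positive feedback is an idea of Šíma (2000). Scaling weights to suppress backward influence is standard (Parberry, 1994).

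The recursion of the clock, including its scale factor 8, is adapted from the Max-Cut instances of Michel and Scott (2024), which simplify those of Monien and Tscheuschner (2010). Related discrete constructions are due to Kaznatcheev and Volgering (2026) and to Heimann, Hoang and Hougardy (2026); in the latter's Lemma 6 all flips have equal gain. Three-phase shifting between reciprocally coupled elements is the principle of parametron logic (Goto, 1959; Korotkov and Likharev, 1998). What is added here is the balancing of the clock by self-connections, the estimate that carries its path over to continuous time, and the resulting simulation. No theorem from these works is used in the proof.

Section 2 fixes the models. Section 3 states the theorem and defines the net, and section 4 verifies it. Section 5 compares the weights of the two constructions and lists open problems.

## 2 Preliminaries

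A *discrete network* of $n\ge1$ binary neurons has integer weights $w_{ji}$ and biases $w_{j0}$, whose largest absolute value is $w_{\max}$. Its fully parallel computation from $a^{(0)}\in\{0,1\}^n$ is $a^{(t+1)}=F(a^{(t)})$, where

$$F_j(a)=1\quad\Longleftrightarrow\quad w_{j0}+\sum_{i=1}^n w_{ji}a_i\ge0 . \tag{2.1}$$

The computation *converges in $t^\star$ steps* if $t^\star$ is the least $t$ with $a^{(t+1)}=a^{(t)}$. The states $a^{(0)},\dots,a^{(t^\star)}$ are then distinct, so $t^\star\le2^n-1$.

A *continuous-time symmetric Hopfield net* has states $y_p\in[0,1]$ that evolve in time $\tau\ge0$ by

$$\frac{dy_p}{d\tau}=-y_p+\sigma(\xi_p),\qquad \xi_p=v(0,p)+\sum_q v(q,p)\,y_q . \tag{2.2}$$

Here $\sigma(\xi)=\min(1,\max(0,\xi))$ and $v(p,q)=v(q,p)$, and self-connections $v(p,p)$ are allowed. The system is Lipschitz and leaves the unit cube invariant. Unit $p$ is *saturated at* 1 if $\xi_p\ge1$, and *saturated at* 0 if $\xi_p\le0$.

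Only three facts about (2.2) will be needed. Let $b\in\{0,1\}$.

- *Decay.* While $p$ is saturated at $b$, the distance $|y_p-b|$ decreases in proportion to $e^{-\tau}$.
- *Speed limit.* The distance never decreases faster than this. Since $0\le\sigma\le1$, we have $|y_p(\tau)-b|\ge e^{-(\tau-\tau')}|y_p(\tau')-b|$ for $\tau'\le\tau$.
- *Trapping.* Let $\rho>0$. Suppose that during some interval $p$ is saturated at $b$ whenever $|y_p-b|\le\rho$. Once this inequality holds, it holds for the rest of the interval, because the distance has negative derivative when it equals $\rho$.

## 3 Construction of the Symmetric Net

**Theorem 1** *Let a discrete network of $n$ neurons with maximum weight $w_{\max}$ be given, and let $\varepsilon>0$ satisfy*

$$2^{1/\varepsilon}\ge1000\,(nw_{\max}+1). \tag{3.1}$$

*There is a continuous-time symmetric Hopfield net with integer weights and $10n$ units, including output units $o_1,\dots,o_n$, that has the following property. Let $a^{(0)},a^{(1)},\dots$ be any computation that converges in $t^\star$ steps. Start the net in a binary state that consists of two copies of $a^{(0)}$ and is otherwise fixed. Then there are times $0=\tau_0<\tau_1<\dots<\tau_{t^\star}$ with*

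$$5t/\varepsilon\le\tau_t\le17t/\varepsilon$$

*such that, at time $\tau_t$, each $o_j$ is saturated at $a_j^{(t)}$ and its state is within $2^{-1/\varepsilon}$ of that value. From time $\tau_{t^\star}$ on, each $o_j$ remains saturated at $a_j^{(t^\star)}$.*

This contains Šíma's theorem. Under (1.1), the inequality $n/8^n\le1/8$ gives $1000\,nw_{\max}\le\frac12 2^{1/\varepsilon}$, and also $1000\le\frac12 2^{1/\varepsilon}$. Hence (3.1) holds. Adding isolated units brings the size to exactly $18n+7$.

**Proof:** The net consists of a clock with $6n$ units, three registers with $n$ units each, and the $n$ output units. It is defined in this section and verified in section 4. The parameters are

$$M=\lceil2^{1/\varepsilon}\rceil,\qquad \rho=1/M,\qquad \eta=\rho^2,\qquad T=\ln M,\qquad S=8nw_{\max}+4 .$$

By (3.1), $M\ge1000$ and $S\rho\le1/100$.

### 3.1 The Clock

The clock has *levels* $k=1,\dots,n$, each a chain of six units $(k,1),\dots,(k,6)$. Its states are written as $x_p=2y_p-1\in[-1,1]$, so clock units saturate at $\pm1$. Each chain is extended at both ends by the abbreviations

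$$x_{k,0}=x_{k+1,1}-x_{k+1,3}+x_{k+1,5},\qquad x_{k,7}=x_{k+1,2}-x_{k+1,4}+x_{k+1,6}$$

for $k<n$, and $x_{n,0}=1$, $x_{n,7}=-1$. Put $\theta_3=\theta_4=-1$ and $\theta_1=\theta_2=\theta_5=\theta_6=1$. The *field* of unit $(k,i)$ is the affine function

$$h_{k,i}=8\bigl[(8-i)\,x_{k,i-1}+x_{k,i}+(7-i)\,x_{k,i+1}\bigr]+g_{k,i}, \tag{3.2}$$

where $g_{1,i}=0$ and, for $k>1$,

$$g_{k,i}=\begin{cases}7(\theta_i\,x_{k-1,1}-x_{k,i})&\text{for odd } i,\\ \theta_i\,x_{k-1,6}+x_{k,i}&\text{for even } i.\end{cases} \tag{3.3}$$

In each $h_p$, the coefficient of $x_p$ is at least 1, and the absolute values of the coefficients sum to at most $8(21+1+6)+14<250$.

The excitation of $p=(k,i)$ is

$$\xi_p=8^k\cdot20nS\,\varphi_p+e_p,\qquad\text{where}\quad\varphi_p=4M^2h_p-x_p . \tag{3.4}$$

The term $e_p$ is the input from the registers, defined in section 3.2. The term $-x_p$ gives a unit with zero field a slight push away from its present value.

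The weights within the clock are symmetric. Indeed, in the functions $8^kh_{k,i}$ each connection has the same coefficient at both of its ends:

| connection | coefficient |
|---|---|
| $(k,i)$ and $(k,i+1)$ | $(7-i)\,8^{k+1}$ |
| $(k,1)$ and $(k+1,i)$, $i$ odd | $7\theta_i\,8^{k+1}$ |
| $(k,6)$ and $(k+1,i)$, $i$ even | $\theta_i\,8^{k+1}$ |

Informally, a change of sign travels along each chain. Every odd unit starts the level below, and the following even unit waits until that level has finished. The intended order of flips is $L_n$, where

$$\begin{aligned}L_1&=(1,1),(1,2),\dots,(1,6),\\ L_k&=(k,1),\,L_{k-1},\,(k,2),(k,3),\,L_{k-1},\,(k,4),(k,5),\,L_{k-1},\,(k,6).\end{aligned} \tag{3.5}$$

Apply $L_n$ to the vector $(-1,\dots,-1)$. Let $z^0$ be the state after the first $n-1$ flips, that is, just before the first flip on level 1. Let $z^1,\dots,z^N$ be the subsequent states. The clock is started at $z^0$.

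### 3.2 The Registers and the Output

The registers $R_0,R_1,R_2$ are indexed modulo 3. The state of the $j$th unit of $R_r$ is denoted by $u_{r,j}$, and the state of an output unit is also written $o_j$. Register $R_r$ receives a *control* $c_r\in[-1,1]$ from level 1 of the clock:

$$c_1=y_{1,1}-y_{1,2},\qquad c_0=y_{1,4}-y_{1,3},\qquad c_2=y_{1,5}-y_{1,6}. \tag{3.6}$$

Define

$$I_{r,j}=\tfrac12+w_{j0}+\sum_i w_{ji}\,u_{r-1,i}+\sum_i w_{ij}\,u_{r+1,i},\qquad f_{r,j}=S\,(3u_{r,j}-2+2c_r)+I_{r,j}. \tag{3.7}$$

The $j$th unit of $R_r$ has excitation $20f_{r,j}+4o_j$. Unit $o_j$ has excitation $4(u_{0,j}+u_{1,j}+u_{2,j})-2$.

The second sum in $I_{r,j}$ makes the weights between registers symmetric. The weights $\pm40S$ from level 1 to the registers are also used in the opposite direction. This defines $e_p$ in (3.4), with $e_p=0$ above level 1. All weights are now symmetric integers.

Initially $R_0$ and the output units contain $a^{(0)}$, while $R_1$ and $R_2$ are zero. A register will keep its content when its control is near 0, load from its predecessor when the control is near 1, and be cleared when it is near $-1$. Step $t$ will be simulated by loading $R_t$ and then clearing $R_{t-1}$.

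## 4 Verification

In every state of the net, $|e_p|\le40nS$, $0\le4o_j\le4$ and $|I_{r,j}|\le S/2$. The first two bounds give the following tests, for $s=\pm1$:

$$s\varphi_p\ge\tfrac12\quad\Longrightarrow\quad\text{clock unit } p\text{ is saturated at } s, \tag{4.1}$$

$$f_{r,j}\ge\tfrac14\ \ \bigl(\text{or } f_{r,j}\le-\tfrac14\bigr)\quad\Longrightarrow\quad\text{unit } j\text{ of } R_r\text{ is saturated at } 1\ \ (\text{or at } 0). \tag{4.2}$$

Test (4.1) involves only the clock, which can therefore be analyzed first and on its own.

### 4.1 The Path of the Clock

Call a clock unit $p$ *firm* in a state $z\in\{-1,1\}^{6n}$ if $z_ph_p(z)\ge2$.

**Lemma 1** *In each state $z^\ell$ with $\ell<N$, the unit to be flipped next has field 0 and all other units are firm. In $z^N$ all units are firm.*

**Proof:** The sequence $L_n$ flips the units of each level in cyclic order. So every level always has the form $(s,\dots,s,-s,\dots,-s)$, and $x_{k,0},x_{k,7}\in\{-1,1\}$. Two facts then follow from (3.2).

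(a) If $x_{k,i}=x_{k,i-1}$, then $x_{k,i}h_{k,i}\ge8\cdot2-14=2$, so $(k,i)$ is firm.

(b) If $x_{k,i}=x_{k,i+1}=-x_{k,i-1}$, then the bracket vanishes and $h_{k,i}=g_{k,i}$.

A *$k$-sweep of sign $s$* is an execution of $L_k$ that starts with all units on levels $1,\dots,k$ equal to $-s$, and with $x_{k,0}=s$ and $x_{k,7}=-s$. It flips each of these units an odd number of times, so it ends with all of them equal to $s$. They are then firm by (a).

We show by induction on $k$ that, in every earlier state of a $k$-sweep, the next unit to flip has field 0 and the other units on levels $1,\dots,k$ are firm. The case $k=n$, $s=1$ gives the lemma.

Let $(k,i)$ be the first unit of level $k$ not yet flipped. The other units of level $k$ are firm by (a), and $h_{k,i}=g_{k,i}$ by (b). This settles $k=1$.

Let $k>1$. Just after the flips of $(k,1)$, $(k,3)$ and $(k,5)$, the pair $(x_{k-1,0},x_{k-1,7})$ equals $(s,-s)$, $(-s,s)$ and $(s,-s)$, respectively. The three copies of $L_{k-1}$ are therefore sweeps of signs $s,-s,s$.

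If $i$ is odd, then $x_{k-1,0}$ and all units below level $k$ equal $-\theta_is$. These units are firm by (a). Moreover $g_{k,i}=7(-s+s)=0$, and $(k,i)$ is next.

If $i$ is even, a $(k-1)$-sweep of sign $\theta_is$ is in progress or has just ended, which accounts for the lower levels. That sweep flips $(k-1,6)$ only in its last step. Until then $g_{k,i}=-2s$, so $(k,i)$ is firm. Afterwards $g_{k,i}=0$, and $(k,i)$ is next. ∎

### 4.2 Following the Path in Continuous Time

**Lemma 2** *The time axis begins with $N$ consecutive closed intervals, called phases, each of length between $2T$ and $4T$, with the following properties.*

1. *During phase $\ell$, every clock unit except the one flipped between $z^{\ell-1}$ and $z^\ell$ is within $\eta$ of its value in $z^\ell$.*
2. *During the last $T$ time units of phase $\ell$, $\|x-z^\ell\|_\infty\le\rho$.*
3. *After phase $N$, $\|x-z^N\|_\infty\le\eta$.*

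**Proof:** Write $z=z^{\ell-1}$ and $z'=z^\ell$. Let $p$ be the flipped unit and put $s=z'_p$. Measure time from the start of phase $\ell$, and assume inductively that $\|x(0)-z\|_\infty\le\eta$. Put $d=|x_p-s|$, and let the phase end when $d$ first equals $\eta$. Since $d(0)\ge1$, the speed limit gives $d(\tau)\ge e^{-\tau}$. The phase thus lasts at least $\ln(1/\eta)=2T$.

*Every $q\ne p$ is saturated at $z_q$ throughout the phase.* Let $\tau$ belong to the phase, and suppose this is true before $\tau$, which is vacuous for $\tau=0$. By decay,

$$|x_q(\tau)-z_q|\le\eta e^{-\tau}\le\eta\,d(\tau)\qquad(q\ne p). \tag{4.3}$$

Hence $x$ is within $\eta d$, in each coordinate, of the point $\frac d2z+(1-\frac d2)z'$. For $q\ne p$, Lemma 1 gives $z_qh_q(z)\ge2$ and $z_qh_q(z')\ge0$. As $h_q$ is affine,

$$z_qh_q(x)\ge d-250\eta d\ge d/2\ge\eta/2 .$$

Therefore $z_q\varphi_q\ge2M^2\eta-1=1$. Test (4.1) requires only $\frac12$, so by continuity all these units remain saturated somewhat beyond $\tau$. Saturation thus cannot fail during the phase, and (4.3) holds throughout.

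*Unit $p$ completes its flip.* We have $h_p(z)=0$ and $s(x_p-z_p)=2-d$, and the coefficient of $x_p$ in $h_p$ is at least 1. By (4.3), $sh_p(x)\ge(2-d)-250\eta e^{-\tau}$. Since $sx_p=1-d$,

$$s\varphi_p\ge4M^2(2-d)-1000e^{-\tau}-(1-d)\ge1-1000e^{-\tau}.$$

So $p$ is saturated at $s$ from time $\ln2000$ on, and then $d\le4000e^{-\tau}$. The phase ends by time $2T+\ln4000\le4T$. At its end $\|x-z'\|_\infty\le\eta$, which continues the induction.

Property 1 follows from (4.3). By the speed limit, $d\le e^T\eta=\rho$ during the last $T$ time units, which gives property 2. Finally, all units are firm in $z^N$. Within distance $\eta$ of $z^N$ they all satisfy $z^N_q\varphi_q\ge1$, so they stay saturated. This gives property 3. ∎

### 4.3 Loading and Clearing

Split each copy of $L_1$ into three consecutive pairs of flips. The two phases of such a pair form a *pulse*. There are $3^{n-1}$ copies of $L_1$, and hence $3^n$ pulses.

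In the state $z^\ell$ at the middle of a pulse, one control equals $\pm1$. We say that the pulse belongs to that control and has that sign. In all other states $z^\ell$ the three controls vanish. The 1-sweeps alternate in sign, beginning with $+1$, so by (3.6) the pulses repeat the pattern

$$c_1=1,\quad c_0=-1,\quad c_2=1,\quad c_1=-1,\quad c_0=1,\quad c_2=-1 .$$

Thus pulse $2t-1$ is a positive pulse of $c_t$, and pulse $2t$ is a negative pulse of $c_{t-1}$.

Lemma 2 gives the following bounds.

- Outside its own pulses, $|c_r|\le\rho$.
- Throughout a pulse of $c_r$ with sign $s$, we have $sc_r\ge-\rho$. Indeed, in either phase one of the two units of the pair is within $\eta$ of its value at the middle of the pulse.
- In the last $T$ time units of the first phase of that pulse, called its *window*, we have $sc_r\ge1-\rho$.

Say that a register unit *holds* $b\in\{0,1\}$ if its state is within $\rho$ of $b$. A register holds a vector if its units hold the components.

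**Lemma 3**

1. *Outside the pulses of $c_r$, register $R_r$ keeps any binary vector that it holds.*
2. *In a negative pulse of $c_r$, units of $R_r$ that hold 0 continue to do so, and $R_r$ holds the zero vector throughout the second phase.*
3. *Suppose that at the start of a positive pulse of $c_r$, register $R_{r-1}$ holds $a$ and the other two registers hold zero. Then the units of $R_r$ with $F_j(a)=0$ hold 0 throughout the pulse, and $R_r$ holds $F(a)$ throughout the second phase.*

**Proof:** Drop the indices $r,j$. From (3.7) and $|I|\le S/2$,

$$u\ge1-\rho,\ \ c\ge-\rho\quad\Longrightarrow\quad f\ge S(\tfrac12-5\rho)\ge\tfrac14, \tag{4.4}$$

$$u\le\rho,\ \ c\le\rho\quad\Longrightarrow\quad f\le S(5\rho-\tfrac32)\le-\tfrac14. \tag{4.5}$$

By (4.2) and trapping, a held 1 is kept as long as $c\ge-\rho$, and a held 0 is kept as long as $c\le\rho$. This proves part 1 and the first claim of part 2.

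In the window of a negative pulse, $f\le S(2\rho-\frac12)\le-\frac14$ for every value of $u$. By decay, $u\le e^{-T}=\rho$ at the end of the window, and (4.5) keeps it there. This proves part 2.

In part 3, the registers $R_{r-1}$ and $R_{r+1}$ keep their contents by part 1. So $I$ differs from $\frac12+w_{j0}+\sum_iw_{ji}a_i$ by at most $2nw_{\max}\rho\le S\rho$.

If $F_j(a)=0$, the weights being integers gives $I\le-\frac12+S\rho$. Whenever $u\le\rho$, we then have $f\le-\frac12+4S\rho\le-\frac14$, so the unit is trapped near 0.

If $F_j(a)=1$, then $I\ge\frac12-S\rho$. In the window, $f\ge\frac12-3S\rho\ge\frac14$ for every value of $u$. The unit therefore holds 1 at the end of the window, and (4.4) keeps it there. ∎

### 4.4 Output and Timing

Let $\tau_0=0$, and let $\tau_t$ be the end of pulse $2t$. This is defined for all $t\le t^\star$, because $2t^\star\le2^{n+1}-2\le3^n$. By Lemma 3 and induction on $t$, throughout the second phase of pulse $2t$ register $R_t$ holds $a^{(t)}$ and the other two registers hold zero.

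Unit $o_j$ is saturated at 1 when at least one of the three register units with index $j$ holds 1, since $4(1-\rho)-2\ge1$. It is saturated at 0 when all three hold 0, since $12\rho-2\le0$. Hence $o_j$ is saturated at $a_j^{(t)}$ throughout that second phase. The phase is longer than $T$, so at time $\tau_t$ the state of $o_j$ is within $\rho\le2^{-1/\varepsilon}$ of $a_j^{(t)}$. For $t=0$ the same conclusions hold by the choice of the initial state.

After time $\tau_{t^\star}$, every load writes $a^{(t^\star)}$ again. By Lemma 3, at every later instant some register holds $a^{(t^\star)}$, and if $a_j^{(t^\star)}=0$ then all three units with index $j$ hold 0. This includes the time after the clock has stopped. So each $o_j$ remains saturated at $a_j^{(t^\star)}$.

It remains to count the phases before $\tau_t$. Exactly $4t$ of them flip a unit on level 1. Let $3^\nu$ be the largest power of 3 that divides $b$. By (3.5), the flips between the $b$th and the $(b+1)$st copy of $L_1$ are two on each of the levels $2,\dots,\nu+2$. Only gaps with $b\le B=2t/3$ precede $\tau_t$. They contain at most

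$$2\,(B+B/3+B/9+\cdots)=3B=2t$$

flips. There are thus between $4t$ and $6t$ phases, and Lemma 2 gives $8tT\le\tau_t\le24tT$. By (3.1), $(\ln2)/\varepsilon\le T\le0.7/\varepsilon$, so $5t/\varepsilon\le\tau_t\le17t/\varepsilon$. Theorem 1 is proved. ∎

## 5 Conclusions and Open Problems

The simulation theorem has been reduced to a recursion on the hypercube, one estimate for a flip of the clock, and a few scalar inequalities for a register unit. The linear part of $\sigma$ was never used. The proof applies unchanged to every Lipschitz activation with values in $[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$.

The weights constructed here have $O(n+1/\varepsilon)$ bits. For the smallest admissible $1/\varepsilon$ this is $O(n+\log(w_{\max}+1))$, as in the original construction. For much larger $1/\varepsilon$ the original weights are shorter, since there $\varepsilon$ costs only $O(\log(1/\varepsilon))$ bits per weight. The simulation theorem makes no claim about this. It does matter for the separate lower bound on convergence time in terms of encoding length (Šíma, 2000, Theorem 2), which is not reproved here.

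Two questions remain. Can an equally short argument give that economical dependence on $\varepsilon$? And can the time per simulated step, which is $O(\log(nw_{\max}+2))$ at the best choice of $\varepsilon$ in Theorem 1, be made constant with $O(n)$ units?
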